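# Fermat-based persistent homology when the outliers outnumber the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what Vietoris–Rips persistent homology with the sample Fermat distance computes when $n$ points of a $d$-dimensional manifold in $\mathbb R^D$ are mixed with a growing number $m$ of uniform outliers. For $m\ll n^{D/d}$ there are three phases, and we find the exact order of both thresholds between them. In the first phase the diagram converges to that of the manifold, although $m$ may be polynomially larger than $n$. In the second it has no deterministic limit. In the third it converges again, to a different diagram: each homology class of the manifold moves up one degree and is born at the scale where it used to die. We also show that the whole point cloud converges to the ambient domain with the manifold collapsed to a point. The Betti numbers of the manifold can therefore be read, one degree higher, in all three phases.

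## 1. Introduction

### 1.1. Motivation and Problem Statement

Fix $p>1$. For a locally finite set $A\subseteq\mathbb R^D$ and $x,y\in\mathbb R^D$, the *sample Fermat distance* is
$$
d_A(x,y)=\inf\sum_i|x_{i+1}-x_i|^p,
$$
where the infimum is over finite paths from $x$ to $y$ with intermediate vertices in $A$. We call the sum the *cost* of the path.

Let $\mathcal M\subseteq\mathbb R^D$ be a smooth, closed, connected submanifold of dimension $1\le d<D$. Let $\mathbb X_n$ be $n$ independent points with a smooth density $f>0$ on $\mathcal M$. The *population Fermat distance* $d_{f,p}$ is the Riemannian distance on $\mathcal M$ with length element $f^{-(p-1)/d}\,ds$.

Fernández, Borghini, Mindlin and Groisman [FBMG] proved, for $d\geq 2$, that the rescaled space $(\mathbb X_n,d_{\mathbb X_n})$ and its persistence diagrams converge to those of $(\mathcal M,d_{f,p})$. They also showed that outliers at distance at least $\delta$ from the sample and from each other do not change the diagrams of positive degree below the scale $\delta^p$. If $\delta$ exceeds the connectivity radius of the sample by a fixed factor, this covers all relevant scales once $p>C\log n$.

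Heavy background noise is not separated in this way. Its points come close to the manifold and to each other, and they eventually form paths of their own. We ask the following question.

*With $p$ fixed and no point discarded, what does the Fermat persistence diagram converge to as the outliers come to outnumber the data?*

Let $\Omega\subseteq\mathbb R^D$ be a compact convex set containing $\mathcal M$ in its interior. The outliers are a Poisson process $\mathbb Y$ on $\Omega$ with constant intensity $m=m(n)$, independent of $\mathbb X_n$. We observe $\mathbb Z_n=\mathbb X_n\cup\mathbb Y$.

### 1.2. Contributions

Let $\mu_j$ be the time constant of Euclidean first-passage percolation in $\mathbb R^j$ (see Section 2). Put
$$
r=\big(\mu_d\,n^{-(p-1)/d}\big)^{1/p},\qquad \rho_n=r^{-p}d_{\mathbb Z_n}.
$$
This is the normalization of [FBMG]. An edge of Euclidean length $r$ has rescaled cost one.

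We write $\mathrm{dgm}_k$ for the Vietoris–Rips diagram in degree $k$ over a fixed field, and call its points *bars*. We say that diagrams *converge* if, for every $T<\infty$, they converge in probability in the bottleneck distance after all bars are cut at $T$. The notation $a\ll b$ means $a/b\to0$.

Define the *relative diagram* of $\mathcal M$, with multiplicities, by
$$
\mathrm{dgm}^{\rm rel}_k(\mathcal M)=\{(b,e)\in\mathrm{dgm}_k(\mathcal M,d_{f,p}):b>0\}\ \sqcup\ \{(e,\infty):(0,e)\in\mathrm{dgm}_{k-1}(\mathcal M,d_{f,p}),\ e<\infty\}.
$$
The two thresholds are
$$
m_k^-=r^{a_k-D},\qquad m_k^+=r^{-D}(\log n)^{\gamma_k},
$$
where
$$
a_k=\max\Big\{\frac D{2k+2},\frac d{2k+1}\Big\},\qquad \gamma_1=1,\qquad \gamma_k=\max\{1,D/p\}\quad(k\ge2).
$$

**Theorem A.** *Let $k\ge1$ and $m\ll n^{D/d}$.*

1. *If $m\ll m_k^-$, then $\mathrm{dgm}_k(\mathbb Z_n,\rho_n)$ converges to $\mathrm{dgm}_k(\mathcal M,d_{f,p})$.*
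2. *If $m\gg m_k^+$, then $\mathrm{dgm}_k(\mathbb Z_n,\rho_n)$ converges to $\mathrm{dgm}^{\rm rel}_k(\mathcal M)$.*
3. *Let $k\le D$, and suppose that $c\,m_k^-\le m\le C\,m_k^+$ for infinitely many $n$ and some $c,C>0$. Then there are $0<s<t$ such that, for every $N$,*
$$
\limsup_{n\to\infty}\ \mathbb P\big(\mathrm{dgm}_k(\mathbb Z_n,\rho_n)\text{ has at least }N\text{ bars containing }[s,t]\big)>0 .
$$

Part 3 excludes convergence to any deterministic diagram that is locally finite off the diagonal. For $1\le k\le D$, the conditions in parts 1 and 2 therefore cannot be weakened, even by a slowly growing factor.

The second result describes the much larger scale of the whole cloud. Let $\delta(x)$ be the Euclidean distance from $x$ to $\mathcal M$. Let $\Omega/\mathcal M$ be the metric quotient defined by
$$
q(x,y)=\min\{|x-y|,\ \delta(x)+\delta(y)\}.
$$
It has the homotopy type of the suspension of $\mathcal M$. Put $\sigma=\mu_D\,m^{-(p-1)/D}$.

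**Theorem B.** *Let $m\to\infty$. In probability and in the Gromov–Hausdorff distance,*
$$
(\mathbb Z_n,\sigma^{-1}d_{\mathbb Z_n})\longrightarrow
\begin{cases}(\Omega/\mathcal M,\,q)&\text{if } m\ll n^{D/d},\\ (\Omega,\,|\cdot|)&\text{if } m\gg n^{D/d}.\end{cases}
$$
*For $k\ge1$, the diagram $\mathrm{dgm}_{k+1}(\Omega/\mathcal M)$ has exactly $\dim H_k(\mathcal M)$ bars born at $0$. The diagrams of $(\Omega,|\cdot|)$ in positive degree are empty.*

### 1.3. An Example

One experiment in [FBMG] uses a trefoil knot in $\mathbb R^3$ with $p=3$. Its Fermat geometry is a circle of length $\ell=\int_{\mathcal M} f^{-2}\,ds$. By [AA], this circle has the single bar $(0,\ell/3)$ in degree one and no bar in degree two. Here $r$ has order $n^{-2/3}$, and the theorems give the following.

| Number of outliers | Behaviour |
|---|---|
| $m\ll n^{3/2}$ | The limit in degree one is the correct bar $(0,\ell/3)$. |
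| $n^{3/2}\lesssim m\lesssim n^2\log n$ | There is no deterministic limit in degree one. |
| $n^2\log n\ll m\ll n^3$ | The limit is empty in degree one, and is the bar $(\ell/3,\infty)$ in degree two. |
| $m\gg n^3$ | The rescaled cloud converges to $\Omega$. |

In the third row the intrinsic length of the knot is still visible, as a birth time in degree two.

### 1.4. Related Work

Convergence of Fermat distances goes back to [HN, HDH, GJS]. Local rates on manifolds are given in [GLMM], and [GJW] extends the Gromov–Hausdorff theorem of [FBMG] to path-dependent costs. The samples in these convergence theorems have a single intrinsic dimension, whereas ours is a mixture of two.

The closest result is [FBMG, Proposition 3.6]. For fixed $p$ it reaches the scale of the manifold only when the outliers have separation at least of order $r$. In our model this requires $m\lesssim\min\{r^{-D/2},r^{d-D}\}$, which is polynomially smaller than $m_k^-$. A quotient by the sample appears in degree zero in [FBMG, Remark 3.9].

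Other approaches modify the method. DTM-filtrations [An+] and the Fermat distance-to-measure [TC] are stable under Wasserstein perturbations, which controls a small fraction of outliers. Homology can be recovered from clutter by first deleting points of low density [B+], or by adding density as a second parameter [Rol, KR]. We do not claim a statistical advantage over these procedures. Our subject is the unmodified Fermat diagram, for which we know of no earlier sharp threshold or second limit.

Several ideas in the proofs come from earlier work.

- Virk [Vir] showed that a contractible geodesic circle in a surface can create a bar in degree two. The degree shift in Theorem A has the same mechanism.
- The retraction in Proposition 3.1 is an approximate form of Hausmann's crushing [Hau].
- Counting cross-polytopes is Kahle's method for sparse random Rips complexes [K2], and it accounts for the exponent $D/(2k+2)$. Homology created by outliers is also studied in [ABW].
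- The lower bounds on distances use block arguments in the style of [Kes].

### 1.5. Structure of the Paper

Section 2 states the estimates for the Fermat distance. Section 3 computes the persistent homology of the limiting spaces and proves Theorem B and part 2 of Theorem A. Section 4 proves parts 1 and 3. Appendix A contains the percolation arguments.

## 2. Distance Learning with Outliers

Balls are closed, and "w.h.p." means with probability tending to one. Constants $c,C>0$ may change from line to line. They never depend on $n$ or $m$.

We use three elementary properties of the Fermat distance.

**(P1)** Subdividing an edge does not increase its cost. Hence, if a path is cut at arbitrary points of its polygonal curve, its cost is at least the total cost of the pieces.

**(P2)** For $\varepsilon>0$, the inequality $(s+t)^p\le(1+\varepsilon)s^p+C_\varepsilon t^p$ gives
$$
d_A(x',y')\le(1+\varepsilon)d_A(x,y)+C_\varepsilon(|x-x'|+|y-y'|)^p .
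$$

**(P3)** For finite $F$, splitting a path at its first and last vertices in $F$ gives
$$
d_{A\cup F}(x,y)=\min\Big\{d_A(x,y),\ \min_{a,b\in F}\big[d_A(x,a)+d_{A\cup F}(a,b)+d_A(b,y)\big]\Big\}.
$$

By the usual covering argument, w.h.p. $\mathbb X_n$ is $h_X$-dense in $\mathcal M$ and, if $m\to\infty$, $\mathbb Y$ is $h_Y$-dense in $\Omega$. Here
$$
h_X=C(\log n/n)^{1/d},\qquad h_Y=C(\log m/m)^{1/D}.
$$

Let $\mathcal P$ be a Poisson process of unit intensity in $\mathbb R^j$, and let $\bar a$ be its point nearest to $a$. Howard and Newman [HN, Section 2] proved that there is $\mu_j\in(0,\infty)$ with the following property. For each $\varepsilon>0$ there are $c,C>0$ such that
$$
\mathbb P\Big(\big|d_{\mathcal P}(\bar a,\bar b)-\mu_j|a-b|\big|>\varepsilon|a-b|\Big)\le C\exp(-|a-b|^c).\tag{1}
$$
Their result is for $j\ge2$. For $j=1$ the distance is a sum of $p$-th powers of exponential gaps, and (1) holds with $\mu_1=\Gamma(p+1)$.

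**Lemma 2.1.** *Let $G(K,\varepsilon)$ be the event that every point of $B(0,K)$ is within $K^{1/(2p)}$ of $\mathcal P$, and that*
$$
\big|d_{\mathcal P\cap B(0,4K)}(a,b)-\mu_j|a-b|\big|\le\varepsilon K\qquad\text{for all }a,b\in B(0,K).
$$
*For fixed $\varepsilon>0$, the probability that $G(K,\varepsilon)$ fails decays faster than any power of $K$.*

The next estimate controls distances among the outliers, uniformly and down to very small scales. Its hypothesis produces the logarithm in $m_k^+$.

**Proposition 2.2.** *Let $\alpha=\min\{1,D/p\}$. Suppose that $m\to\infty$ and $L^\alpha\gg\log m$. For every $\varepsilon>0$, w.h.p.*
$$
\big|\sigma^{-1}d_{\mathbb Y}(x,y)-|x-y|\big|\le\varepsilon\big(|x-y|+Lm^{-1/D}\big)\qquad\text{for all }x,y\in\Omega .
$$

The typical spacings of the two processes are $n^{-1/d}$ and $m^{-1/D}$. The process with the larger spacing creates no shortcuts for the other.

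**Proposition 2.3.** *The following limits hold in probability.*

1. *If $m\ll n^{D/d}$, then $\max_{x,y\in\mathbb X_n}|\rho_n(x,y)-d_{f,p}(x,y)|\to0$.*
2. *If $m\gg n^{D/d}$, then $\sup_{x,y\in\Omega}\big|\sigma^{-1}d_{\mathbb Z_n}(x,y)-|x-y|\big|\to0$.*

These three results are proved in Appendix A.

## 3. Fermat-based Persistent Homology in Dense Noise

The complex $\mathrm{Rips}_t$ consists of the finite sets of diameter less than $t$. Using $\le t$ instead gives the same diagrams. We rely on the following published facts.

- **Stability.** The Rips modules of a compact metric space have structure maps of finite rank and decompose into bars [CdSO, LMO]. For modules whose structure maps have finite rank, the ranks determine the diagram, and an $\varepsilon$-interleaving bounds the bottleneck distance by $\varepsilon$ [CdSGO]. In particular $d_b\le2d_{GH}$.
- **Small scales.** For a closed Riemannian manifold and all sufficiently small $s\le s'$, the complex $\mathrm{Rips}_s$ is homotopy equivalent to the manifold, and $\mathrm{Rips}_s\hookrightarrow\mathrm{Rips}_{s'}$ is a homotopy equivalence [Hau].
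- **Convex sets.** All Rips complexes of a convex subset of $\mathbb R^D$ are contractible ([Hau]; see also [Vir, Proposition 3.2]).

In positive degree, cutting the diagram of a metric $\rho$ at $T$ is the same as replacing $\rho$ by $\rho\wedge T=\min\{\rho,T\}$.

### 3.1. The Limiting Spaces

Let $d_{\mathcal M}$ be the induced Riemannian distance on $\mathcal M$. Let $\lambda$ be either $d_{f,p}$ or the zero pseudometric on $\mathcal M$. In both cases $\lambda(a,b)\le C_0|a-b|$ for some constant $C_0$. For $S\ge C_0$ and $x,y\in\Omega$, define
$$
g(x,y)=\min_{a,b\in\mathcal M}\big[S|x-a|+\lambda(a,b)+S|b-y|\big],\qquad \rho_{S,\lambda}(x,y)=\min\{S|x-y|,\ g(x,y)\}.
$$
This is a pseudometric in which travel off $\mathcal M$ costs $S$ per unit length. Note that $\rho_{S,0}=Sq$.

**Proposition 3.1.** *Fix $T$ and $k\ge1$. There is $C$ such that, for all large $S$, the modules*
$$
H_k\big(\mathrm{Rips}_t(\Omega,\rho_{S,\lambda})\big)\quad\text{and}\quad H_k\big(\mathrm{Rips}_t(\mathcal M,\lambda),\ \mathrm{Rips}_{t/S}(\mathcal M,d_{\mathcal M})\big),
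$$
*cut at $T$, are $C/S$-interleaved.*

*Proof.* We work with $t\le T'=T+1$. For $A\subseteq\Omega$ put
$$
\mathcal R_t(A)=\mathrm{Rips}_t(A,\rho_{S,\lambda})\ \supseteq\ \mathcal E_t(A)=\mathrm{Rips}_t(A,S|\cdot|).
$$
Since $\mathcal E_t(\Omega)$ is contractible, $H_k(\mathcal R_t(\Omega))\cong H_k(\mathcal R_t(\Omega),\mathcal E_t(\Omega))$.

A simplex of $\mathcal R_t(\Omega)$ that is not in $\mathcal E_t(\Omega)$ has an edge $\{x,y\}$ with $g(x,y)<t$, and so $S\delta(x)<t$. The function $S\delta$ is $1$-Lipschitz for $\rho_{S,\lambda}$. The whole simplex therefore lies in the tube $U=\{\delta\le2T'/S\}$. Thus the relative chain complexes of $\Omega$ and $U$ coincide, and
$$
H_k(\mathcal R_t(\Omega))\cong H_k(\mathcal R_t(U),\mathcal E_t(U))
$$
naturally in $t$.

For large $S$, the nearest-point projection $\pi$ onto $\mathcal M$ is smooth on $\{\delta\le3T'/S\}$, with $\|D\pi\|\le1+C/S$. Put $\pi_s(x)=(1-s)x+s\pi(x)$ for $s\in[0,1]$. Let $x,y\in U$.

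- Suppose that $S|x-y|<t$. Projecting the segment $[x,y]$ gives $S\,d_{\mathcal M}(\pi x,\pi y)<t+C/S$. The same bound follows for $\lambda(\pi x,\pi y)$ and for $S|\pi_sx-\pi_sy|$.
- Suppose that $g(x,y)<t$. The minimizing points $a,b$ are within $2T'/S$ of $\pi x,\pi y$, so
$$
S\delta(x)+\lambda(\pi x,\pi y)+S\delta(y)<t+C/S.
$$
The same bound follows for $\lambda(\pi x,\pi y)$ and for $g(\pi_sx,\pi_sy)$.

Hence $\pi$ is a simplicial map of pairs
$$
(\mathcal R_t(U),\mathcal E_t(U))\to\big(\mathrm{Rips}_{t+C/S}(\mathcal M,\lambda),\ \mathrm{Rips}_{t+C/S}(\mathcal M,Sd_{\mathcal M})\big).
$$
The inclusion $\iota:\mathcal M\to U$ is a simplicial map of pairs in the other direction, with no loss in $t$, and $\pi\iota$ is the identity.

If $|s-s'|\le1/S$, then $S|\pi_sx-\pi_{s'}x|\le2T'/S$. After enlarging $C$, the maps $\pi_s$ and $\pi_{s'}$ are therefore contiguous as maps of pairs into $(\mathcal R_{t+C/S}(U),\mathcal E_{t+C/S}(U))$. It follows that $\iota\pi=\pi_1$ induces the same map on relative homology as the inclusion $\pi_0$. This gives the interleaving. ∎

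**Corollary 3.2.** *Let $k\ge1$.*

1. *As $S\to\infty$, $\mathrm{dgm}_k(\Omega,\rho_{S,d_{f,p}})$ converges to $\mathrm{dgm}_k^{\rm rel}(\mathcal M)$.*
2. *There is $t_0>0$ such that exactly $\dim\widetilde H_{k-1}(\mathcal M)$ bars of $\mathrm{dgm}_k(\Omega,q)$ contain $(0,t_0]$. No other bar contains an interval $[t/2,t]$ with $t\le t_0$.*

*Proof.* (1) For small $s$, consider the inclusions
$$
\mathrm{Rips}_{s/C}(\mathcal M,d_{f,p})\subseteq\mathrm{Rips}_s(\mathcal M,d_{\mathcal M})\subseteq\mathrm{Rips}_{Cs}(\mathcal M,d_{f,p})\subseteq\mathrm{Rips}_{C^2s}(\mathcal M,d_{\mathcal M}).
$$
Both composites of two consecutive maps are homology isomorphisms, so the middle map is one too.

Put $V^j_t=H_j(\mathrm{Rips}_t(\mathcal M,d_{f,p}))$. For large $S$, the module $H_j(\mathrm{Rips}_{t/S}(\mathcal M,d_{\mathcal M}))$ is thus constant on $(0,T]$. Its map to $V_t^j$ is identified with the canonical map $\iota^j_t:V^j_{0+}\to V^j_t$. The relative module $N_t$ of Proposition 3.1 lies in the natural exact sequence
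$$
0\to\operatorname{coker}\iota_t^k\to N_t\to\ker\iota_t^{k-1}\to0 .
$$
The structure maps of $\ker\iota^{k-1}$ are injective. Hence, for $s<t$,
$$
\operatorname{rank}(N_s\to N_t)=\big[\operatorname{rank}(V^k_s\to V^k_t)-\operatorname{rank}\iota^k_t\big]+\dim\ker\iota_s^{k-1}.
$$
The bracket counts the bars of degree $k$ that contain $[s,t]$ and are not born at $0$. The last term counts the bars of degree $k-1$ that are born at $0$ and have died by time $s$. So the diagram of $N$, cut at $T$, is $\mathrm{dgm}^{\rm rel}_k(\mathcal M)$ cut at $T$. Stability gives the claim.

(2) Take $\lambda=0$ and $T=2$. Then $\mathrm{Rips}_t(\mathcal M,0)$ is a full simplex, so the relative module is constant of dimension $b=\dim\widetilde H_{k-1}(\mathcal M)$. For large $S$, the interleaving shows that exactly $b$ bars of $\mathrm{dgm}_k(\Omega,Sq)$ contain each of the intervals $[\frac14,\frac12]$, $[\frac12,1]$ and $[\frac14,1]$. These must be the same $b$ bars.

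Put $t=1/S$. For all small $t$, the $b$ bars of $\mathrm{dgm}_k(\Omega,q)$ that contain $[t/2,t]$ therefore also contain $[t/4,t/2]$. By iteration they contain $(0,t]$. These sets of bars are nested in $t$ and have equal size, so they do not depend on $t$. ∎

### 3.2. The Scale of the Whole Cloud

From now on put
$$
u=mr^D,\qquad S=\frac{\sigma}{r^p}=\frac{\mu_D}{\mu_d}\Big(\frac{n^{1/d}}{m^{1/D}}\Big)^{p-1}=\frac{\mu_D\,m^{1/D}}{u^{p/D}}.
$$
Thus $S\to\infty$ exactly when $m\ll n^{D/d}$.

*Proof of Theorem B.* The case $m\gg n^{D/d}$ follows from Proposition 2.3(2) and the density of $\mathbb Y$.

Suppose that $m\ll n^{D/d}$. Proposition 2.2 with $L=m^{1/D}$ shows that $\sigma^{-1}d_{\mathbb Y}$ converges uniformly to the Euclidean distance. By Proposition 2.3(1), $\sigma^{-1}d_{\mathbb Z_n}=\rho_n/S$ tends to zero uniformly on $\mathbb X_n\times\mathbb X_n$.

Apply (P3) with $A=\mathbb Y$ and $F=\mathbb X_n$. Since $h_X\to0$, it gives $\sigma^{-1}d_{\mathbb Z_n}\to q$ uniformly. Since $h_Y\to0$, Gromov–Hausdorff convergence follows. The assertions about diagrams are Corollary 3.2(2) and the contractibility of Rips complexes of convex sets. ∎

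### 3.3. The Scale of the Manifold

*Proof of Theorem A(2).* First let $k\ge2$, and put $L=u^{p/D}$. The hypothesis $u\gg(\log n)^{\max\{1,D/p\}}$ says exactly that $L^\alpha\gg\log n$. Also $\log m=O(\log n)$. Multiplying the estimate of Proposition 2.2 by $S$, we get that for each $\varepsilon>0$, w.h.p.
$$
\big|r^{-p}d_{\mathbb Y}(x,y)-S|x-y|\big|\le\varepsilon(1+S|x-y|)\qquad\text{for all }x,y\in\Omega.\tag{2}
$$
Moreover $L\gg\log n$, and $m^{1/D}\le n^{1/d}$ for large $n$. Hence $Sh_X\to0$ and $Sh_Y\to0$.

Insert (2) and Proposition 2.3(1) into (P3), with $A=\mathbb Y$ and $F=\mathbb X_n$. Replacing the minimum over $\mathbb X_n$ by the minimum over $\mathcal M$ introduces an error $O(Sh_X)$. So for each $\varepsilon>0$, w.h.p.
$$
|\rho_n-\rho_{S,d_{f,p}}|\le\varepsilon(1+\rho_{S,d_{f,p}})\qquad\text{on }\mathbb Z_n\times\mathbb Z_n .
$$
The set $\mathbb Z_n$ is $Sh_Y$-dense in $(\Omega,\rho_{S,d_{f,p}})$. Therefore the Gromov–Hausdorff distance between $(\mathbb Z_n,\rho_n\wedge T)$ and $(\Omega,\rho_{S,d_{f,p}}\wedge T)$ tends to zero in probability. Stability and Corollary 3.2(1) complete this case.

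Now let $k=1$. All degree-one bars of a geodesic space are born at $0$ [CdSO, Section 6], and $\mathcal M$ is connected. So $\mathrm{dgm}^{\rm rel}_1(\mathcal M)$ is empty. The hypothesis $u\gg\log n$ gives $h_Y/r\to0$.

Every edge of an optimal path has length at most $Ch_Y$, since otherwise inserting a point of $\mathbb Y$ near its midpoint would lower the cost. The vertices of a path of rescaled cost less than $t$ span a simplex of $\mathrm{Rips}_t(\mathbb Z_n,\rho_n)$. Hence every loop in this complex is homotopic to one whose edges have Euclidean length at most $Ch_Y$.

Shrink such a loop to a point of $\Omega$ by homotheties, moving each vertex by at most $h_Y$ at each step. Round all vertices to nearest points of $\mathbb Z_n$. The images of an edge at two consecutive steps form a set of Euclidean diameter at most $C'h_Y$, which is a simplex if $t>(C'h_Y/r)^p$. Thus w.h.p. $H_1$ vanishes at all such scales, and $(C'h_Y/r)^p\to0$. ∎

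## 4. Robustness to Outliers and Its Limits

### 4.1. Sparse Outliers

Fix $T$ and put $\theta=T^{1/p}r$. A *cluster* is a connected component of the graph on $\mathbb Y$ that joins points at distance at most $\theta$.

For a cluster $J$, let $\widehat J=J\cup\{*\}$ carry the shortest-path metric of the complete graph with weights
$$
(|y-y'|/r)^p\ \text{ on }\{y,y'\},\qquad(\operatorname{dist}(y,\mathbb X_n)/r)^p\ \text{ on }\{y,*\}.
$$
Let $x_J$ be a point of $\mathbb X_n$ nearest to $J$. Let $\rho_W$ be the metric on $\mathbb Z_n$ obtained by attaching every $\widehat J$ to $(\mathbb X_n,\rho_n)$ as a metric wedge, with $*$ identified with $x_J$.

In positive degree, the Rips module of a metric wedge is the direct sum of the Rips modules of its parts [A+, Proposition 3.7 and Corollary 3.8]. Thus
$$
\mathrm{dgm}_k(\mathbb Z_n,\rho_W)=\mathrm{dgm}_k(\mathbb X_n,\rho_n)\sqcup\bigsqcup_J\mathrm{dgm}_k(\widehat J).\tag{3}
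$$

**Lemma 4.1.** *If $r^{-D}u^{2k+2}\to0$, then w.h.p. every cluster has at most $2k+1$ points. Moreover $\max|\rho_n\wedge T-\rho_W\wedge T|\to0$ in probability.*

*Proof.* The expected number of connected sets of $2k+2$ outliers is $O(mu^{2k+1})=O(r^{-D}u^{2k+2})$. This proves the first claim, so we may assume that all clusters have diameter at most $2k\theta$. Put
$$
\omega=\max\{\rho_n(x,x'):x,x'\in\mathbb X_n,\ |x-x'|\le(2k+2)\theta\}.
$$
By Proposition 2.3(1), $\omega\to0$ in probability. Any point $x\in\mathbb X_n$ within $\theta$ of a cluster $J$ satisfies $\rho_n(x,x_J)\le\omega$.

Suppose that $\rho_W(z,z')<T$. A shortest route in the wedge uses at most two edges of the form $\{y,*\}$. Replace each by the edge from $y$ to its nearest point of $\mathbb X_n$, followed by an optimal path to $x_J$. This gives $\rho_n(z,z')\le\rho_W(z,z')+2\omega$.

Suppose that $\rho_n(z,z')<T$. All edges of an optimal path are shorter than $\theta$. If the path avoids $\mathbb X_n$, it lies in one cluster. Otherwise the part before its first vertex in $\mathbb X_n$ lies in one cluster, and so does the part after its last such vertex. In both cases $\rho_W(z,z')\le\rho_n(z,z')+2\omega$. ∎

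*Proof of Theorem A(1).* The hypothesis $u\ll r^{a_k}$ means that
$$
r^{-D}u^{2k+2}\to0\qquad\text{and}\qquad r^{-d}u^{2k+1}\to0 .
$$
So Lemma 4.1 applies. The expected number of connected sets of $2k+1$ outliers with a point within $\theta$ of $\mathcal M$ is $O(mr^{D-d}u^{2k})=O(r^{-d}u^{2k+1})$. Hence w.h.p. every cluster within $\theta$ of $\mathcal M$ has at most $2k$ points. For every other cluster, $*$ is an isolated vertex at scales $t\le T$.

Thus, for $t\le T$, every component of $\mathrm{Rips}_t(\widehat J)$ has at most $2k+1$ vertices. A flag complex with fewer than $2k+2$ vertices has $H_k=0$ [K1, Lemma 5.3]. The clusters therefore contribute nothing to (3) below $T$.

Finally, $(\mathbb X_n,\rho_n)$ converges to $(\mathcal M,d_{f,p})$ by Proposition 2.3(1). Lemma 4.1 and stability finish the proof. ∎

### 4.2. The Intermediate Phase

*Proof of Theorem A(3).* After passing to a subsequence, one of the three cases below holds. In the first two we use the following fact. If the number of trials of a binomial variable tends to infinity and its mean is bounded away from zero, then for each $N$ it is at least $N$ with probability bounded away from zero.

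**Case 1: $u=O(\log n)$ and $r^{-D}u^{2k+2}\ge c$.** The spurious bars come from isolated polygons.

Take the vertices of a regular $(2k+2)$-gon with circumradius one. Let $c_j$ be the Fermat distance, within this set, between vertices $j$ steps apart. Chord length increases strictly with the number of steps up to $k+1$. So any path between vertices $j$ steps apart yields, by shortening its chords, a strictly cheaper path between vertices $j-1$ steps apart. Hence $c_1<\dots<c_{k+1}\le2^p$.

At scales strictly between $c_k$ and $c_{k+1}$, only antipodal pairs fail to be edges. The Rips complex is then the boundary of a cross-polytope, which is a $k$-sphere. Fix $c_k<s_0<t_0<c_{k+1}$. For small $\zeta\in(0,1)$, the complex is unchanged on $[s_0,t_0]$ when each vertex moves by at most $\zeta$.

Let $\eta>0$, and choose at least $cr^{-D}$ disjoint balls of radius $4\eta r$ in $\Omega\setminus\mathcal M$. Call such a ball successful if its outliers are exactly the vertices of a perturbed polygon as above, centered in the ball and scaled by $\eta r$. Every edge leaving the polygon has rescaled cost greater than $(2\eta)^p$. So each successful ball contributes a separate $k$-sphere throughout $[\eta^ps_0,\eta^pt_0]$.

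The balls are independent, and the expected number of successes is at least
$$
c_\eta\, r^{-D}u^{2k+2}\exp(-C\eta^Du),
$$
with $C$ independent of $\eta$. For $u\le1$ this is bounded away from zero by assumption. For $1\le u=O(\log n)$ it is bounded away from zero if $\eta$ is small, because $r^{-D}$ grows like a power of $n$.

**Case 2: $r^{-D}u^{2k+2}\to0$.** The manifold itself acts as one vertex of the cross-polytope.

Since $u\ge cr^{a_k}$, we must have $a_k=d/(2k+1)>D/(2k+2)$. Thus $r^{-d}u^{2k+1}\ge c$. As $D\ge d+1$, we also get $d>2k+1$.

At $x\in\mathcal M$ choose orthonormal tangent vectors $e_1,\dots,e_k$ and a unit normal $\nu$. Consider the $2k+1$ points
$$
y_i^\pm=x+r\big(\nu\pm e_i/\sqrt2\big)\quad(1\le i\le k),\qquad y_0=x+r\big(1+1/\sqrt2\big)\nu .
$$
Suppose that they form a cluster $J$, with $T=2$. Since $h_X=o(r)$, the weights of the $k+1$ pairs $\{y_i^+,y_i^-\}$ and $\{y_0,*\}$ are at least $2^{p/2}$, and all other weights are $1+o(1)$. Hence $\mathrm{Rips}_t(\widehat J)$ is the boundary of a cross-polytope for $t$ in any fixed closed subinterval of $(1,\min\{2,2^{p/2}\})$. This persists if the points move by at most $\zeta r$, with $\zeta$ small.

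Choose at least $cr^{-d}$ disjoint balls $B(x,4r)$ centered on $\mathcal M$. In each of them, independently and with probability at least $cu^{2k+1}$, the outliers are exactly such a configuration. It is then a cluster, since $\theta<2r$. By (3), each one gives a bar of $\mathrm{dgm}_k(\mathbb Z_n,\rho_W)$. Lemma 4.1 and stability transfer these bars to $\rho_n$, on a slightly smaller interval.

**Case 3: $\log n\ll u=O((\log n)^{D/p})$ and $2\le k\le D$.** The noise imitates small manifolds.

Dilate space by $m^{1/D}$. Then $\mathbb Y$ has unit intensity and $\rho_n=d_{\mathbb Z_n}/L$, where $L=u^{p/D}$. We have $L\to\infty$ and $L=O(\log n)$.

Let $\Sigma$ be the unit sphere of $\mathbb R^k\subseteq\mathbb R^D$, and let $B=B(0,2)\subseteq\mathbb R^D$. Let $q_\Sigma$ be the pseudometric on $\mathbb R^D$ defined like $q$, with $\Sigma$ in place of $\mathcal M$. By Corollary 3.2(2), there is $\varepsilon\in(0,\frac1{10})$ such that
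$$
H_k(\mathrm{Rips}_\varepsilon(B,q_\Sigma))\to H_k(\mathrm{Rips}_{6\varepsilon}(B,q_\Sigma))\quad\text{is nonzero.}\tag{4}
$$

Put $R=\eta L$, with $\eta>0$ to be chosen. For a ball $B(z,12R)$ in the dilate of $\Omega\setminus\mathcal M$, write $\mathbb Y_z=\mathbb Y\cap B(z,12R)$ and $\tilde y=(y-z)/R$. Call the ball a *copy* if the following hold.

- **(a)** Every point of $B(z,2R)$ is within $\varepsilon R/2$ of $\mathbb Y$, and $d_{\mathbb Y_z}(y,y')\le\mu_DR\,(q_\Sigma(\tilde y,\tilde y')+\varepsilon)$ for all $y,y'\in B(z,3R)$.
- **(b)** $d_{\mathbb Y_z}(y,y')\ge\mu_DR\,(q_\Sigma(\tilde y,\tilde y')-\varepsilon)$ for all $y,y'\in B(z,12R)$.

*There are many copies.* Let $\varepsilon'$ be a small multiple of $\varepsilon$. Since $\Sigma$ is connected, there is a polygonal curve $\xi$ within Hausdorff distance $\varepsilon'$ of it. At most $CR/\zeta$ cubes of a grid of side $\zeta$ meet $z+R\xi$, and their union is connected. Let $E$ be the event that each of these cubes contains an outlier.

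On $E$, choose one outlier in each cube. Any two of them are joined at cost at most $C\zeta^{p-1}R$. Fix $\zeta$ so that this is at most $\varepsilon'R$. Then $\mathbb P(E)\ge e^{-C'R}$, with $C'$ independent of $\eta$.

Property (a) follows from $E$ together with the density statement and the upper bound in $G(3R,\varepsilon')$, centered at $z$. These events are increasing. By the Harris inequality and Lemma 2.1, $\mathbb P(\text{(a)}\mid E)\to1$.

A Poisson variable conditioned to be positive is stochastically dominated by one plus the unconditioned variable. So, conditionally on $E$, we can couple $\mathbb Y_z$ as a subset of $\mathcal P\cup F$, where $\mathcal P$ is a unit Poisson process and $F$ has one point in each cube. The set $F$ lies within $2\varepsilon'R$ of $z+R\Sigma$. By (P3), the event $G(12R,\varepsilon')$ for $\mathcal P$, centered at $z$, implies (b). Hence $\mathbb P(\text{(b)}\mid E)\to1$.

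Each ball is thus a copy with probability at least $\frac12e^{-C'\eta L}$. There are at least $cm/R^D\ge n^{c'}$ disjoint balls, and $L=O(\log n)$. If $\eta$ is small, then for every $N$ there are w.h.p. $N$ disjoint copies. Call their centers $z_1,\dots,z_N$.

*The copies give independent classes.* Put $\hat\rho=d_{\mathbb Z_n}/(\mu_DR)=\rho_n/(\mu_D\eta)$. Let $\psi_i:B\to\mathbb Z_n$ send $x$ to an outlier nearest to $z_i+Rx$. By (a),
$$
\hat\rho(\psi_ix,\psi_ix')\le q_\Sigma(x,x')+2\varepsilon .
$$
Define $\phi:\mathbb R^D\to B$ by $\phi(x)=\min\{|x|,(4-|x|)_+\}\,x/|x|$, with $\phi(0)=0$. It is $1$-Lipschitz and fixes $B$, so it is also $1$-Lipschitz for $q_\Sigma$. Put $\phi_i(y)=\phi((y-z_i)/R)$. We claim that
$$
q_\Sigma(\phi_iy,\phi_iy')\le\hat\rho(y,y')+\varepsilon\qquad\text{whenever }\hat\rho(y,y')<1 .
$$
If both points are outside $B(z_i,4R)$, both are sent to $0$. Otherwise (P1) and (b) show that an optimal path between them cannot reach the boundary of $B(z_i,12R)$. The claim then follows from (b).

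We obtain simplicial maps
$$
\mathrm{Rips}_\varepsilon(B,q_\Sigma)\xrightarrow{\psi_j}\mathrm{Rips}_{3\varepsilon}(\mathbb Z_n,\hat\rho)\hookrightarrow\mathrm{Rips}_{5\varepsilon}(\mathbb Z_n,\hat\rho)\xrightarrow{\phi_i}\mathrm{Rips}_{6\varepsilon}(B,q_\Sigma).
$$
For $i\ne j$ the composite is constant. For $i=j$ it moves points by at most $\varepsilon/2$, so it is contiguous to the inclusion and induces the nonzero map (4). The middle inclusion therefore has rank at least $N$ on $H_k$. Thus $\mathrm{dgm}_k(\mathbb Z_n,\rho_n)$ has $N$ bars containing $[3\varepsilon\mu_D\eta,\,5\varepsilon\mu_D\eta]$. ∎

## 5. Conclusions and Future Work

For fixed $p$, the effect of uniform noise on the Fermat diagram is not monotone. Sparse outliers leave the limit unchanged, an intermediate number destroys convergence, and dense outliers restore it with the homology of $\mathcal M$ shifted by one degree. The outliers do not change the limiting distances between the genuine sample points in any of these phases.

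We have not treated the critical case $m\asymp n^{D/d}$. There the two processes have comparable spacings, and it is natural to ask whether the manifold provides a strict shortcut for every limiting ratio $m/n^{D/d}$. The sharpness of the exponent $\gamma_k$ also remains open when $k>D$ and $p<D$. Cases 1 and 2 above apply in every degree.

## Appendix A. Proof of Auxiliary Results

*Proof of Lemma 2.1.* By (1) and a union bound, two statements hold outside an event of superpolynomially small probability. First, every point of $B(0,6K)$ is within $K^{1/(2p)}$ of $\mathcal P$. Second,
$$
\big|d_{\mathcal P}(\bar a,\bar b)-\mu_j|a-b|\big|\le C\varepsilon K
$$
for all integer points $a,b\in B(0,6K)$ at distance at least $\varepsilon K$.

For closer integer points of $B(0,5K)$, the same bound follows by passing through a third point at distance about $3\varepsilon K$. By (P2), for large $K$ it then holds for $d_{\mathcal P}(a,b)$ and all $a,b\in B(0,4K)$.

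By (P1), a path from $B(0,K)$ that leaves $B(0,4K)$ costs at least $(3\mu_j-C\varepsilon)K$. For small $\varepsilon$ this exceeds $(2\mu_j+C\varepsilon)K$, so such paths can be discarded when both ends are in $B(0,K)$. Finally, replace $\varepsilon$ by $\varepsilon/C$. ∎

The remaining lower bounds all come from one lemma. Fix $R>0$. An *$R$-chain* is a sequence $a_0,\dots,a_N$ in $\mathbb R^D$ with $|a_{i+1}-a_i|=R$ and $|a_i-a_j|\ge R$ for $i\ne j$. For a finite set $Q$ put
$$
\tau_Q(a)=\inf_{|b-a|=R}d_{Q\cap B(a,R)}(a,b).
$$

**Lemma A.1.**

1. *For all $x,y$ there is an $R$-chain with $a_0=x$, $|a_N-y|\le R$ and $d_Q(x,y)\ge\sum_{i<N}\tau_Q(a_i)$.*
2. *For each $\eta>0$ there is $\kappa=\kappa(\eta,D)>0$ with the following property. Let $Q$ be a finite Poisson process and $v$ a continuous function. Call a point $a$ bad if $\tau_Q(a)<v(a)$. Tile $\mathbb R^D$ by cubes of diameter $R/2$, and suppose that each cube contains a bad point with probability at most $\kappa$. Then, for each cube and each $N\ge1$, the probability that some $R$-chain starting in that cube has more than $\eta N$ bad points among $a_0,\dots,a_{N-1}$ is at most $e^{-N}$.*

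*Proof.* (1) Follow the polygonal curve of an optimal path. While $|y-a_i|>R$, let $a_{i+1}$ be the last point of the curve in $B(a_i,R)$. This produces an $R$-chain. Between $a_i$ and $a_{i+1}$, the curve has an initial piece that runs inside $B(a_i,R)$ from the center to the boundary. Now apply (P1).

(2) The points of a chain lie in distinct cubes, and there are at most $C^N$ possible sequences of cubes. Among any $\eta N$ distinct cubes, at least $\eta N/C$ have mutual distances greater than $2R$. The events that these contain bad points are independent. The probability is therefore at most $C^N2^N\kappa^{\eta N/C}$, which is at most $e^{-N}$ for small $\kappa$. ∎

*Proof of Proposition 2.2.* Dilate by $m^{1/D}$, so that $\mathbb Y$ has unit intensity on $\Lambda=m^{1/D}\Omega$, and write $\mu=\mu_D$. We show that for large $m$ and $\ell$, and all $x,y\in\Lambda$ with $|x-y|\le\ell$,
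$$
\mathbb P\Big(\big|d_{\mathbb Y}(x,y)-\mu|x-y|\big|>4\varepsilon\ell\Big)\le C\exp(-c\,\ell^\alpha).\tag{5}
$$
The proposition follows by taking $\ell=L+|x-y|$, summing over the $O(m^2)$ pairs in a $1$-net of $\Lambda$, and using (P2).

*Lower tail.* We may assume that $\mu|x-y|\ge4\varepsilon\ell$. Apply Lemma A.1 with $Q=\mathbb Y$, $R=K$ and $v=(1-\eta)\mu K$. Since $\mathbb Y$ is contained in a unit Poisson process on $\mathbb R^D$, Lemma 2.1 verifies the hypothesis for a large constant $K$. A chain from $x$ to $y$ has at least $|x-y|/K-1$ steps. So, with probability at least $1-Ce^{-c\ell}$,
$$
d_{\mathbb Y}(x,y)\ge(1-\eta)^2\mu(|x-y|-K).
$$
This suffices if $\eta$ is small.

*Upper tail.* Let $K$ be a large constant. Apply to $[x,y]$ a homothety toward the dilate of a fixed interior point of $\Omega$, and then shorten the segment by less than $K$. In this way we can move its ends by $O(K)$ and obtain a segment of length $NK\le|x-y|$, with $N$ an integer, whose $8K$-neighborhood lies in $\Lambda$. If $N=0$, the single edge from $x$ to $y$ suffices.

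Otherwise mark points $z_0,\dots,z_N$ on the new segment with spacing $K$. Call $z_i$ good if $G(2K,\varepsilon)$, centered at $z_i$, holds. Let $N_{\rm bad}$ count the indices $i<N$ for which it fails.

We explore forward from $i_0=0$. Given $i_j<N$, let $s_j$ be the least $s\in\{1,\dots,N-i_j\}$ such that the open ball with diameter $[z_{i_j},z_{i_j+s}]$ meets $\mathbb Y$. If there is none, let $s_j=N-i_j$. Put $i_{j+1}=i_j+s_j$. Let $y_j$ be the outlier in the selected ball nearest to its center. Only the last selected ball can be empty.

The balls examined at step $j$ are disjoint from all earlier ones. By convexity, the $s$-th ball meets $\Lambda$ in volume at least $c(sK)^D$. Hence
$$
\mathbb P(s_j>s\mid\text{earlier steps})\le e^{-c(sK)^D}\qquad(s\ge1).
$$
So the variables $W_j=s_j^p\mathbf 1_{\{s_j>1\}}$ are dominated by independent copies of a variable $W$ with $\mathbb P(W>w)\le Ce^{-cw^{D/p}}$. For large $K$ we have $\mathbb EW\le K^{-p}$.

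Join $x,y_0,y_1,\dots,y$ in order. If $z_{i_j}$ is good and there is a step $j+1$, then $s_j=s_{j+1}=1$ and $d_{\mathbb Y}(y_j,y_{j+1})\le(\mu+3\varepsilon)K$. Make every other connection by a single edge, noting that $|y_j-y_{j+1}|\le(s_j+s_{j+1})K$. This gives
$$
d_{\mathbb Y}(x,y)\le(\mu+3\varepsilon)|x-y|+C_1K^p\Big(1+N_{\rm bad}+\sum_jW_j\Big),\tag{6}
$$
with $C_1$ independent of $K$.

Put $N'=\lceil\ell/K\rceil$. The indicators counted by $N_{\rm bad}$ have bounded range of dependence, and each has mean at most $K^{-p}$ by Lemma 2.1. Splitting them into independent families gives $\mathbb P(N_{\rm bad}>2K^{-p}N')\le Ce^{-c\ell}$.

A sum of $N'$ independent copies of $W$ exceeds its mean by a fixed multiple of $N'$ with probability at most $C\exp(-cN'^\alpha)$. This is Cramér's bound if $D\ge p$, and the large deviation bound for stretched exponential tails if $D<p$ [Nag]. Thus $\mathbb P(\sum_jW_j>2K^{-p}N')\le C\exp(-c\ell^\alpha)$.

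Outside these two events, the last term of (6) is at most $C_1K^p+4C_1N'$. This is at most $\varepsilon\ell$ if first $K$ and then $\ell$ are large. This proves (5). ∎

*Proof of Proposition 2.3.* Couple $\mathbb X_n$ with a Poisson process $\mathbb X^+$ on $\mathcal M$ of intensity $(n+n^{2/3})f$, so that $\mathbb X_n\subseteq\mathbb X^+$ w.h.p. Then $Q=\mathbb X^+\cup\mathbb Y$ is a Poisson process, and w.h.p. $d_{\mathbb Z_n}\ge d_Q$.

(1) For the upper bound, note that $\rho_n\le r^{-p}d_{\mathbb X_n}$. If $d\ge2$, the right side converges to $d_{f,p}$ uniformly in probability [FBMG, Proposition 2.6]. If $d=1$, use paths through consecutive sample points. By the law of large numbers for spacings, the gaps $\Delta_i$ in an arc $I$ satisfy $n^{p-1}\sum\Delta_i^p\to\mu_1\int_If^{1-p}$ in probability. Monotonicity in $I$ makes this uniform.

For the lower bound, fix $\varepsilon>0$. Choose $\delta_0$ so that the projection $\pi$ is smooth with $\|D\pi\|\le1+\varepsilon$ on the tube $\{\delta\le\delta_0\}$. Choose a continuous function $w>0$ on $\mathbb R^D$ such that:

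- $w=f^{-(p-1)/d}$ on $\mathcal M$;
- $w\ge w\circ\pi$ on the tube;
- on $\{\delta\ge\delta_0/2\}$, $w$ is a constant larger than $2\operatorname{diam}(\mathcal M,d_{f,p})/\delta_0$.

Let $d_w$ be the length metric on $\mathbb R^D$ with element $w\,ds$. A curve from $\mathcal M$ that leaves the tube is longer than $\operatorname{diam}(\mathcal M,d_{f,p})$, and any other curve can be projected onto $\mathcal M$. Hence $d_w\ge d_{f,p}/(1+\varepsilon)$ on $\mathcal M\times\mathcal M$.

We apply Lemma A.1 with $R=Kn^{-1/d}$ and $v=(1-\eta)r^pRw$. To verify its hypothesis, dilate by $n^{1/d}$. Then $R$ becomes $K$, and $a$ is bad when $\tau_Q(a)<(1-\eta)\mu_d\,w(a)K$.

Consider a cube with center $z$. The probability that $\mathbb Y$ meets $B(z,2K)$ is $O(K^Dmn^{-D/d})$, which tends to zero. So we may ignore $\mathbb Y$. If $B(z,2K)$ misses $\mathcal M$, then $\tau_Q=K^p$ on the cube, and no point of the cube is bad when $K$ is large.

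Otherwise take $x_0\in\mathcal M\cap B(z,2K)$, and let $\Pi$ be the affine tangent space at $x_0$. For large $n$, the set $\mathcal M\cap B(x_0,4K)$ is within distance one of $\Pi$. Moreover, for any fixed $\eta'>0$, the orthogonal projection of $\mathbb X^+\cap B(x_0,4K)$ onto $\Pi$ can be coupled as a subset of a homogeneous Poisson process of intensity $(1+\eta')f(x_0)$.

Fix $\beta\in(1/p,1)$, and consider a path from $a$ to $b$ in the definition of $\tau_Q(a)$, with $a$ in the cube.

- If $a$ or $b$ is farther than $K^\beta$ from $\Pi$, the path costs at least $(K^\beta-1)^p$. For large $K$ this exceeds $\mu_dK\max w$.
- Otherwise project the path onto $\Pi$. Its cost does not increase, and its ends remain at least $K-2K^\beta$ apart. By Lemma 2.1 and scaling, all such paths cost at least
$$
\mu_d\big((1+\eta')f(x_0)\big)^{-(p-1)/d}(K-2K^\beta)-\eta'K,
$$
with probability tending to one as $K\to\infty$, uniformly in $x_0$.

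Also $w(a)-f(x_0)^{-(p-1)/d}\to0$ uniformly as $n\to\infty$. So the hypothesis of Lemma A.1(2) holds if we take $\eta'$ small, then $K$ large, and then $n$ large.

Return to the original coordinates. Sum the bound of Lemma A.1(2) over the $O(n)$ cubes that meet $\mathcal M$ and over $N\ge\log^2n$. Shorter chains have total length $o(1)$. Hence w.h.p., for all $x,y\in\mathbb X_n$, the chain from Lemma A.1(1) satisfies
$$
\rho_n(x,y)\ge(1-C\eta)\sum_{i<N}w(a_i)R-o(1)\ge(1-C'\eta)\,d_w(x,y)-o(1).
$$
The constants depend only on $w$, and the second inequality uses its uniform continuity. Let $\eta\to0$ and then $\varepsilon\to0$.

(2) The upper bound follows from $d_{\mathbb Z_n}\le d_{\mathbb Y}$ and Proposition 2.2 with $L=m^{1/D}$.

For the lower bound, apply Lemma A.1 with $R=Km^{-1/D}$ and $v=(1-\eta)\sigma R$. A ball of radius $2R$ meets $\mathbb X^+$ with probability $O(nR^d)$, which tends to zero. So Lemma 2.1, applied to $\mathbb Y$, verifies the hypothesis for large $K$ and $n$. Sum over the $O(m)$ cubes that meet $\Omega$ and over $N\ge\log^2m$. We obtain that w.h.p.
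$$
\sigma^{-1}d_{\mathbb Z_n}(x,y)\ge(1-\eta)^2|x-y|-o(1)\qquad\text{for all }x,y\in\Omega .
$$
Let $\eta\to0$. ∎

## References

[AA] M. Adamaszek, H. Adams. The Vietoris–Rips complexes of a circle. *Pacific J. Math.* 290 (2017).

[A+] M. Adamaszek, H. Adams, E. Gasparovic, M. Gommel, E. Purvine, R. Sazdanovic, B. Wang, Y. Wang, L. Ziegelmeier. On homotopy types of Vietoris–Rips complexes of metric gluings. *J. Appl. Comput. Topol.* 4 (2020).

[ABW] R. Adler, O. Bobrowski, S. Weinberger. Crackle: the persistent homology of noise. arXiv:1301.1466.

[An+] H. Anai, F. Chazal, M. Glisse, Y. Ike, H. Inakoshi, R. Tinarrage, Y. Umeda. DTM-based filtrations. *SoCG* (2019).

[B+] S. Balakrishnan, A. Rinaldo, D. Sheehy, A. Singh, L. Wasserman. Minimax rates for homology inference. *AISTATS* (2012).

[CdSGO] F. Chazal, V. de Silva, M. Glisse, S. Oudot. *The Structure and Stability of Persistence Modules.* Springer, 2016.

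[CdSO] F. Chazal, V. de Silva, S. Oudot. Persistence stability for geometric complexes. *Geom. Dedicata* 173 (2014).

[FBMG] X. Fernández, E. Borghini, G. Mindlin, P. Groisman. Intrinsic persistent homology via density-based metric learning. *J. Mach. Learn. Res.* 24 (2023). Numbering as in arXiv:2012.07621.

[GJS] P. Groisman, M. Jonckheere, F. Sapienza. Nonhomogeneous Euclidean first-passage percolation and distance learning. *Bernoulli* 28 (2022).

[GJW] S. Gallo, M. Jonckheere, A. H. Wences. Fermat costs and path-dependent first-passage percolation. arXiv:2611.28268.

[GLMM] N. García Trillos, A. Little, D. McKenzie, J. M. Murphy. Fermat distances: metric approximation, spectral convergence, and clustering algorithms. arXiv:2307.05750.

[Hau] J.-C. Hausmann. On the Vietoris–Rips complexes and a cohomology theory for metric spaces. *Ann. of Math. Stud.* 138 (1995).

[HDH] S. J. Hwang, S. Damelin, A. Hero. Shortest path through random points. *Ann. Appl. Probab.* 26 (2016).

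[HN] C. D. Howard, C. M. Newman. Geodesics and spanning trees for Euclidean first-passage percolation. *Ann. Probab.* 29 (2001).

[K1] M. Kahle. Topology of random clique complexes. *Discrete Math.* 309 (2009).

[K2] M. Kahle. Random geometric complexes. *Discrete Comput. Geom.* 45 (2011).

[Kes] H. Kesten. Aspects of first passage percolation. *Lecture Notes in Math.* 1180 (1986).

[KR] M. Kerber, B. Razanaparany. Topological inference for degree-Čech complexes. arXiv:2611.31505.

[LMO] S. Lim, F. Mémoli, O. B. Okutan. Vietoris–Rips persistent homology, injective metric spaces, and the filling radius. *Algebr. Geom. Topol.* 24 (2024).

[Nag] S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.* 7 (1979).

[Rol] A. Rolle. The degree-Rips complexes of an annulus with outliers. arXiv:2203.08767.

[TC] J. Taupin, F. Chazal. Fermat distance-to-measure: a robust measure-based metric. arXiv:2504.02381.

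[Vir] Ž. Virk. Footprints of geodesics in persistent homology. arXiv:2103.07158.
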